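# Tight Error Bounds for Differentially Private de Bruijn Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen et al. (ICDM 2021) proposed publishing the order-$k$ de Bruijn graph of a single string under edge-level differential privacy (DP), with public nodes, while keeping the normalized edge multiplicities close in $L_1$ distance. We ask how small this distance can be. For strings with $N$ edges over $\sigma$ letters, $2\le k\le\sqrt N$, $\epsilon\le1$ and $\delta\le\min\{\epsilon,0.01\}$, we show that the optimal worst-case expected distance is**
$$\Theta\Big(\min\Big\{1,\ \frac{\sigma^k}{\epsilon N},\ \frac{\ln N}{\epsilon k}\Big\}\Big).$$
**Accuracy is thus lost as $k$ grows, and then regained. A pure DP mechanism attains the bound in expected linear time. We also let the nodes be private. For $\epsilon\le1/4$ and $\epsilon k/\ln N\to\infty$, there is then a sharp threshold at $k=\ln(1/\delta)/\epsilon$. Below it, the optimal distance tends to its largest possible value. Above it, an exponential-time mechanism achieves $O(\ln N/(\epsilon k))$, even if every edge occurs only once. When in addition $\epsilon k/\ln^2N\to\infty$, a polynomial-time DP mechanism reveals, with high probability, all but the two ends of any string without long repeats.**

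***Index Terms*—differential privacy, de Bruijn graphs, string algorithms, lower bounds**

## I. Introduction

Many analyses of genomes, texts and activity logs see a string only through the frequencies of its length-$k$ substrings. These frequencies may also determine the string. Chen et al. [1] therefore proposed to store them as the edge multiplicities of a de Bruijn graph (dBG) and to publish the graph under DP. They optimized utility within one sampling scheme. We ask for the best utility of *any* DP mechanism.

Viewed as a histogram problem, the task looks hopeless for large $k$. Each count needs noise of magnitude $1/\epsilon$, while most counts may equal one. The counts of a string, however, obey flow conservation, and a dBG of high order has few branching nodes. We show that these two facts determine the answer.

**The Setting.** A string $S$ over $\Sigma=\{0,\ldots,\sigma-1\}$ has $N=|S|-k+1$ occurrences of length-$k$ substrings. Let $M$ be the vector of their multiplicities. A mechanism outputs a nonzero vector $X$ of nonnegative integers. As in [1], the utility loss is
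$$L_1(M,X)=\Big\|\frac{M}{\|M\|_1}-\frac{X}{\|X\|_1}\Big\|_1\in[0,2],$$
and two inputs are *neighboring* if $\|M-M'\|_1=1$. The parameters $N,k,\Sigma$ are public. We consider two models.

- *Public nodes*, the model of [1]. The set $V$ of length-$(k-1)$ substrings of $S$ is public. DP is required on all multisets of at most $N$ edges with endpoints in $V$.
- *Private nodes.* Nothing else is public. DP is required on all multisets of at most $N$ strings of length $k$.

The *error* of a mechanism is the maximum of $\mathbb E[L_1(M,X)]$ over strings with $N$ edges. Let $R_{\rm pub}$ and $R_{\rm priv}$ be the infimum of the error over $(\epsilon,\delta)$-DP mechanisms in the two models. Clearly $R_{\rm pub}\le R_{\rm priv}$.

*Throughout, $\sigma\ge2$, $2\le k\le\sqrt N$, $0<\epsilon\le1$, and $N$ exceeds an absolute constant.* Hidden constants are absolute unless stated otherwise.

**Our Contributions.**

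1. We show two limitations of known approaches. For $k\ge4\log_2N$, the Laplace and Gaussian mechanisms have error $\Omega(\min\{1,\ln N/(\epsilon^2k)\})$ after any post-processing. A mechanism that never outputs an edge missing from its input has error at least $2-2\delta$ on strings with no repeated edge. See Section IV.

2. We propose the Chain-and-Junction (CJ) mechanism for public nodes. It satisfies $\epsilon$-DP, has error $O(\ln N/(\epsilon k))$ over every alphabet, and takes expected linear time over integer alphabets. See Section V.

3. We prove that, for $\delta\le\min\{\epsilon,0.01\}$, the better of CJ and the Laplace mechanism is optimal up to a constant factor. The lower bound holds even if DP is required only between dBGs of actual strings. See Section VI.

4. For private nodes, $\epsilon\le 1/4$ and $\epsilon k/\ln N\to\infty$, we prove that $R_{\rm priv}$ drops from $2-o(1)$ to $O(\ln N/(\epsilon k))$ at $k=\ln(1/\delta)/\epsilon$. Our mechanism for this model takes exponential time. Its first stage is polynomial, and it shows that edge-level DP alone does not prevent the reconstruction of $S$, which was a goal of [1]. See Section VII.

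Our results are theoretical, and we have not optimized constants.

## II. Teaser: Why Long Substrings Help

**Example 1.** Let $\epsilon=0.01$, and consider a non-branching path of $1000$ edges, each of multiplicity one. The mechanism of [1] deletes the path. The Laplace mechanism adds noise of scale $100$ to each edge, and averaging along the path still leaves a standard deviation above $4$. Suppose that we instead add noise once, to the *sum* of the multiplicities, divide by $1000$, and round. This is also $\epsilon$-DP. All $1000$ values are now exact with probability $1-\mathrm e^{-5}>0.99$.

**Example 2.** For public nodes and small $\delta$, Theorem 3 gives three regimes.

| Order $k$ | Optimal error |
|---|---|
| $\sigma^k\le\epsilon N$ | $\Theta(\sigma^k/(\epsilon N))$ |
| $\sigma^k\ge\epsilon N$ and $k\le(\ln N)/\epsilon$ | $\Theta(1)$ |
| $(\ln N)/\epsilon\le k\le\sqrt N$ | $\Theta(\ln N/(\epsilon k))$ |

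## III. Background and Related Work

**Strings.** A $j$*-mer* is a string of length $j$. Positions start at $0$, and $\mathrm{per}(u)\le|u|$ denotes the smallest period of $u$. By the theorem of Fine and Wilf [9], a string of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.

**de Bruijn Graphs.** A $k$-mer is an edge from its prefix to its suffix of length $k-1$. It is *feasible* if both endpoints are in $V$. A feasible edge is *true* if it occurs in $S$, and *fake* otherwise. The string $S$ spells a walk from its first node $s$ to its last node $t$. Thus out-degree minus in-degree at a node $v$ equals $[v=s]-[v=t]$. Conversely, by Euler's theorem, every weakly connected edge multiset with such degrees is the dBG of a string. A vector is *balanced* if in-degree equals out-degree at every node.

**Differential Privacy.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(M)\in O]\le \mathrm e^\epsilon\Pr[\mathcal A(M')\in O]+\delta$ for all neighbors $M,M'$ and all events $O$. We use post-processing, composition, the Laplace mechanism, and two further standard facts [7].

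- If $M,M'$ are joined by at most $g$ neighboring steps and $f$ takes values in $[0,1]$, then
$$\mathbb E f(\mathcal A(M))\le \mathrm e^{g\epsilon}\,\mathbb E f(\mathcal A(M'))+\delta\,\frac{\mathrm e^{g\epsilon}-1}{\mathrm e^\epsilon-1}.\tag{1}$$
- Given a public list $\mathcal X$ of vectors, the $\epsilon$-DP exponential mechanism [20] returns $X\in\mathcal X$ with
$$\mathbb E\|X-M\|_1\le\min_{X'\in\mathcal X}\|X'-M\|_1+\tfrac2\epsilon(\ln|\mathcal X|+1).\tag{2}$$

The triangle inequality gives
$$L_1(M,X)\le2\|X-M\|_1/N.\tag{3}$$
If one of our mechanisms computes $X=0$, it outputs a fixed edge instead. The right side of (3) is then $2$, so it still bounds the loss. Rounding a real number to the nearest nonnegative integer at most doubles its distance from any nonnegative integer.

**DP in String Data.** Bernardini et al. [3] and Guo et al. [12] obtain near-optimal maximum error for substring counts when one string of a collection is protected. Fichtenberger et al. [8] and Steiner [21] protect one letter of a single string. These works concern other neighbor relations and other error measures. That correlations can weaken DP was emphasized by Kifer and Machanavajjhala [18]. The redundancy of substring multisets is used for error correction in [17].

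**DP in Histogram Data.** General mechanisms for sparse histograms [2], [5], [19] guarantee an error of order at least $1/\epsilon$ per count. This gives no nontrivial bound on our error when $\Theta(N)$ edges are distinct. Enforcing consistency after adding noise [13] and merging similar bins [23] are established techniques. CJ merges bins along the paths used in dBG compaction [4], and elsewhere uses the filter of Cormode et al. [5]. What is new is the guarantee for every string and its optimality.

## IV. Limitations of Known Mechanisms

**Adding Noise First.** One might hope to recover the accuracy of Example 1 by imposing flow conservation on noisy counts. In the worst case this loses up to a factor of $1/\epsilon$. We prove the following in Section VI.

**Proposition 1.** *Let $k\ge4\log_2N$. Suppose that a mechanism adds independent noise to each feasible edge, either Laplace of scale $1/\epsilon$ or Gaussian of standard deviation at least $1/\epsilon$. After any post-processing, which may use $V$, its error is $\Omega(\min\{1,\ln N/(\epsilon^2k)\})$.*

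**Avoiding Fake Edges.** Call a mechanism *truthful* if, on nonempty inputs, it outputs only edges of its input.

**Proposition 2.** *If no $k$-mer occurs twice in $S$, every truthful $(\epsilon,\delta)$-DP mechanism has $\mathbb E[L_1(M,X)]\ge2-2\delta$.*

*Proof.* A true edge is never output once it is deleted from the input. Hence it is output with probability at most $\delta$. An output with $d$ distinct edges has $L_1(M,X)\ge2-2d/N$. □

The MES mechanism of [1] is truthful. We note that its output multiplicities are computed deterministically from $M$, whereas its privacy proof holds them fixed across neighbors. A nonconstant deterministic release is not $(\epsilon,\delta)$-DP for $\delta<1$. We therefore adopt the setting of [1] but do not build on MES.

## V. CJ Mechanism for Public Nodes

For a $(k-2)$-mer $y$, let $L_y=\{a\in\Sigma:ay\in V\}$ and $R_y=\{b\in\Sigma:yb\in V\}$. There are $f_y=|L_y||R_y|$ feasible edges $ayb$ with *middle* $y$. If $f_y\ge2$, we call $y$ a *junction*. If $f_y=1$, we call its edge *simple*.

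A simple edge is the only feasible edge leaving its tail and the only one entering its head. Simple edges therefore form node-disjoint maximal paths and cycles, which we call *chains*. CJ has four steps.

1. Open each cyclic chain at its lexicographically smallest node. Cut each chain into *segments* of $\lceil\sqrt N\rceil$ edges, of which the last may be shorter.
2. For each segment, add $\mathrm{Lap}(1/\epsilon)$ to its total multiplicity. Share the result equally among its edges.
3. For each feasible edge whose middle $y$ is a junction, add $\mathrm{Lap}(1/\epsilon)$ to its multiplicity. Replace the result by $0$ unless it exceeds $\theta_y=(\ln f_y)/\epsilon$.
4. Round all values to the nearest nonnegative integer.

Let $d_y$ be the number of distinct true edges with middle $y$. We measure the branching of $S$ by $B(S)=\sum_yd_y\ln d_y$, where $0\ln 0=0$. The next lemma is an entropy analogue of the bound on irreducible LCP values in [14]. The factor $\ln d_y$ will make our error independent of $\sigma$.

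**Lemma 1.** $B(S)\le\frac2k|S|\ln|S|$.

*Proof.* Read $S$ cyclically from a uniformly random position, and let $H_i$ be the entropy of the first $i$ letters. By stationarity, the increments $H_i-H_{i-1}$ are nonincreasing. Hence $H_k-H_{k-2}\le\frac2kH_k\le\frac2k\ln|S|$.

Let $c(ayb)$ count cyclic occurrences, and let $c(y)=\sum_{a,b}c(ayb)$. Then
$$|S|(H_k-H_{k-2})=\sum_y\sum_{a,b}c(ayb)\ln\frac{c(y)}{c(ayb)}.$$
The inner sum is nondecreasing in each $c(ayb)$, since its partial derivative is $\ln(c(y)/c(ayb))\ge0$. Lower the count of each true edge to $1$ and every other count to $0$. The inner sum becomes $d_y\ln d_y$. □

**Lemma 2.** *The sum of $(d_y+1)(1+\ln f_y)$ over all junctions is $O(B(S)+1)$, and so is the number of chains.*

*Proof.* Every node other than $t$ has a true outgoing edge. Thus $|L_y|\le d_y+1$, with equality only if $y$ is a suffix of $t$. Symmetrically, $|R_y|\le d_y+1$, with equality only if $y$ is a prefix of $s$. A junction with $d_y\ge2$ therefore contributes $O(d_y\ln d_y)$. At most two junctions have $d_y\le1$, and each contributes $O(1)$.

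A cyclic chain is a whole component of the graph of feasible edges. That graph is weakly connected, so there is at most one such chain. Let any other chain end at $ay$. If $f_y=0$, then $ay=t$. If $f_y=1$, the chain could be extended. In the remaining case $y$ is a junction, and at most $|L_y|\le d_y+1$ chains end there. □

**Theorem 1.** *CJ satisfies $\epsilon$-DP. For every string $S$,*
$$\mathbb E[L_1(M,X)]=O\Big(\frac{B(S)+\sqrt N}{\epsilon N}\Big)=O\Big(\frac{\ln N}{\epsilon k}\Big).$$
*For $\sigma\le N^{O(1)}$, and with unit-cost real arithmetic and sampling, CJ takes $O(|S|)$ expected time.*

*Proof.* Segments and thresholds depend only on public information. Each edge contributes to exactly one noisy quantity. Thus CJ post-processes a Laplace mechanism of sensitivity one.

We bound the expected value of $\|X-M\|_1$ before rounding. Consecutive edges of a segment have equal multiplicities, except for a rise by one at $s$ and a fall by one at $t$. Replacing the multiplicities in each segment by their mean thus affects at most two segments and costs $O(\sqrt N)$. The noise costs $1/\epsilon$ per segment. There are at most $|V|\le N+1$ simple edges, so by Lemma 2 there are $O(B(S)+\sqrt N)$ segments.

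At a junction $y$, a true edge costs at most $\theta_y+1/\epsilon$ in expectation. A fake edge passes the threshold with probability $1/(2f_y)$, and then has mean value $\theta_y+1/\epsilon$. The junction thus costs at most $(d_y+\frac12)(1+\ln f_y)/\epsilon$. Lemma 2 and (3) give the first bound. Lemma 1 and $\sqrt N\le N/k$ give the second.

The suffix and LCP arrays [15] give the lexicographic ranks of all substrings of lengths $k-2$, $k-1$ and $k$ in linear time. Bucket sorting then yields the sets $L_y,R_y$, the true edges, and the chains. As in [5], fake edges are not enumerated. We scan $L_y\times R_y$ by geometric skips with success probability $1/(2f_y)$ and ignore hits on true edges. Every other hit receives $\theta_y$ plus an exponential variable of mean $1/\epsilon$. This has the distribution of Step 3, with $1/2$ expected hits per junction. The output lists edges as sorted pairs of node ranks. □

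## VI. Matching Lower Bound

We construct strings with a common node set that differ in many independent local choices. The choices are the cycle joins used to build de Bruijn sequences [10]. We then apply Assouad's method [22].

**Switches.** Write $k=p+w$ with $1\le w\le p$. For $x\in\Sigma^p$, let $\bar x=x\cdot x[0..w-1]$, a $k$-mer with period $p$. Call a nonempty set $C\subseteq\Sigma^p$ *closed* if it is closed under rotation and under decreasing a letter. Let $Q$ be the indicator vector of $\{\bar x:x\in C\}$. It consists of one cycle for each rotation class, including the loop $0^k$.

A *switch* is a triple $(a,y,b)$ with letters $a<b$ and $ay,by\in C$. There are $D=\sum_{x\in C}x[0]$ switches. Fix one, and let $y'$ and $y''$ be the suffix and prefix of $y$ of length $w-1$. For $\alpha,\beta\in\{a,b\}$, let $P_{\alpha\beta}$ be the walk of $w$ edges spelled by $y'\alpha y\beta y''$. Its first node depends only on $\alpha$, and its last only on $\beta$. Identifying walks with their edge multisets, put
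$$z^+=P_{ab}+P_{ba},\qquad z^-=P_{aa}+P_{bb},\qquad z=z^+-z^-.$$
Then $z$ is balanced. We index the switches by $i\in[1,D]$ and record two properties.

(I) *The $2wD$ edges of $z_1^+,\ldots,z_D^+$ are distinct and lie outside $Q$.* Indeed, for $\alpha\ne\beta$, an edge $e$ of $P_{\alpha\beta}$ has exactly one position $q<w$ with $e[q]\ne e[q+p]$. There $e[q..q+p]=\alpha y\beta$. This identifies the walk, and $q$ identifies the place of $e$ in it.

(II) *The vector $\sum_iz_i^-$ is supported on edges of $Q$. Its entry at $\bar x$ is the number of ways to change one of the first $w$ letters of $x$ and stay in $C$.* Indeed, the edges of $P_{\alpha\alpha}$ are the $\bar x$ such that the rotation of $x$ starting at $q$ is $\alpha y$, one for each $q\in[0,w-1]$.

A *reservoir* is a balanced integer vector $Q'\ge\sum_iz_i^-$ with the same support as $Q$. Let $\mu\ge1$ be an integer with $3\mu\|Q'\|_1\le N$. For $v\in\{0,1\}^D$, define
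$$M_v=3\mu Q'+\sum_{i=1}^D(1+\mu v_i)z_i+(N-3\mu\|Q'\|_1)\,\mathbf 1_{0^k}.$$

**Lemma 3.** *The $M_v$ are dBGs of strings with $N$ edges and a common node set $V$. If $v,v'$ differ in one coordinate, then $M_v$ and $M_{v'}$ are joined by $4\mu w$ neighboring steps through dBGs of strings with node set $V$ and at most $N$ edges.*

*Proof.* Each $M_v$ is balanced and has size $N$. On the edges of $Q$ we have $M_v\ge3\mu Q'-(1+\mu)Q'>0$. Thus its support consists of $Q$ and all $z_i^+$. The support is weakly connected: a switch joins the cycles of $ay$ and $by$, and decreasing letters leads to $0^p$.

To add one copy of $z_i$, proceed one edge at a time. Delete $P_{aa}$ from last edge to first, insert $P_{ab}$ from first to last, delete $P_{bb}$ from last to first, and insert $P_{ba}$ from first to last. At every step, the degrees are those of a walk from the last node of $P_{aa}$ to the current node. The support does not change and the size does not exceed $N$. Repeat this $\mu$ times. □

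**Lemma 4.** *Let $I$ be a set of switches. Suppose that, whenever $v,v'$ differ only in a coordinate of $I$, the two error probabilities of every test between $\mathcal A(M_v)$ and $\mathcal A(M_{v'})$ sum to at least $\kappa$. Then $\mathcal A$ has error at least $\kappa|I|\mu w/(2N)$.*

*Proof.* On the edges of $z_i^+$, the vector $M_v/N$ takes one of two values, according to $v_i$. They are at distance $2\mu w/N$. Guess $v_i$ by choosing the value nearer to the normalized output. For uniform $v$, the guess is wrong with probability at least $\kappa/2$, and then these edges contribute at least $\mu w/N$ to $L_1$. By (I), the contributions add up. □

**Theorem 2.** *For $\delta\le\min\{\epsilon,0.01\}$, every $(\epsilon,\delta)$-DP mechanism with public nodes has error $\Omega(\min\{1,\sigma^k/(\epsilon N),\ln N/(\epsilon k)\})$. This holds even if DP is required only between dBGs of strings.*

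*Proof.* Replacing $\epsilon$ by $\min\{1,100\epsilon\}$ changes the bound by a constant factor, so assume $\delta\le\epsilon/100$. We will choose $\mu w\le1/\epsilon$. By Lemma 3 and (1), for $v,v'$ differing in one coordinate,
$$\Pr[\mathcal A(M_v)\in O]\le \mathrm e^4\Pr[\mathcal A(M_{v'})\in O]+0.54.$$
Lemma 4 applies with $\kappa=0.46\,\mathrm e^{-4}$, so the error is $\Omega(D\mu w/N)$. It remains to choose $C$, $w$ and $\mu$.

*Case 1: $k\ge4\log_2N$.* Put
$$r=\Big\lfloor\log_2\frac N{3k}\Big\rfloor=\Theta(\ln N),\qquad w=\min\Big\{\Big\lfloor\frac1\epsilon\Big\rfloor,\Big\lfloor\frac k{4r}\Big\rfloor\Big\},\qquad\mu=1.$$
Then $w\ge1$ and $p\ge(2r+1)w$. Let $C$ consist of all rotations of the binary words whose ones lie in $\{0,w,\ldots,rw\}$. This set is closed.

Every nonzero class contains one of the $2^r$ such words that start with $1$. In that word, the final run of zeros has length at least $rw$ and all other runs of zeros are shorter. Hence these words lie in distinct classes, each of size $p$. Counting their ones gives $D=2^r(1+r/2)$.

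Let $x\in C$ have a one at position $q$. Any position of $x$ that can be flipped within $C$ has the form $q+iw\bmod p$ with $|i|\le r$. These positions are at cyclic distance at least $w$ from each other. By (II), $\sum_iz_i^-$ is at most $1$ on every edge other than $0^k$, where it is at most $w$. So $Q'=Q+(w-1)\mathbf 1_{0^k}$ is a reservoir, of size $p2^r+w\le k2^r\le N/3$. Since $2^r>N/(6k)$,
$$\frac{Dw}N\ge\frac{rw}{12k}=\Omega\Big(\min\Big\{1,\frac{\ln N}{\epsilon k}\Big\}\Big).$$

*Case 2: $k<4\log_2N$.* Put $w=1$. Order the rotation classes of $\Sigma^p$ by largest letter, and then by sum of letters. Every initial segment $C$ is closed. Consider those with at least two classes, and let $\rho\ge1$ be the largest letter used in $C$. By (II), $\rho Q$ is a reservoir, of size $\rho|C|$.

The first such segment has $\rho|C|=k\le N/3$. Adding a class at most doubles each of $\rho$ and $|C|$. Take the longest segment with $\rho|C|\le N/3$. Then $C=\Sigma^p$ or $\rho|C|>N/12$. In both cases, $\rho|C|\ge\min\{\sigma^k/2,N/12\}$.

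Let $\xi$ be the first letter of a uniform member of $C$, and let $m=\mathbb E\xi$, so that $D=m|C|$. By rotation invariance and subadditivity, $H(\xi)\ge(\ln|C|)/p$. This has two consequences.

- $H(\xi)\ge\ln\rho$, because $C\supseteq\{0,\ldots,\rho-1\}^p$.
- $H(\xi)=\Omega(1)$, because either $C=\Sigma^p$, or $|C|^2\ge\rho|C|>N/12$ and $p<4\log_2N$.

Among distributions on the nonnegative integers with mean $m$, the geometric one has the largest entropy. Hence
$$H(\xi)\le(m+1)\ln(m+1)-m\ln m\le1+\ln(m+1).$$
The middle expression tends to $0$ with $m$. So $m=\Omega(1)$ and $m\ge\rho/\mathrm e-1$, which together give $m=\Omega(\rho)$. With $\mu=\min\{\lfloor1/\epsilon\rfloor,\lfloor N/(3\rho|C|)\rfloor\}$, we obtain $D\mu/N=\Omega(\min\{1,\sigma^k/(\epsilon N)\})$. □

**Theorem 3.** *For $\delta\le\min\{\epsilon,0.01\}$,*
$$R_{\rm pub}=\Theta\Big(\min\Big\{1,\frac{\sigma^k}{\epsilon N},\frac{\ln N}{\epsilon k}\Big\}\Big).$$
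*An $\epsilon$-DP mechanism attains this bound, in expected linear time under the conventions of Theorem 1.*

*Proof.* The lower bound is Theorem 2, and the error never exceeds $2$. If $\sigma^k>N$, the second term exceeds $1$, and we use CJ. Otherwise $k\le\log_2N$, so the third term is at least $\ln2$. We then use the rounded Laplace mechanism, whose error is at most $4\sigma^k/(\epsilon N)$ by (3). □

*Proof of Proposition 1.* Use the construction of Case 1 with $w=\min\{\lfloor1/\epsilon^2\rfloor,\lfloor k/(4r)\rfloor\}$. Let $I$ contain all switches except $(0,0^{p-1},1)$. For $i\in I$, the vector $z_i$ has $4w$ nonzero entries, each $\pm1$.

A unit shift of the Laplace noise has Kullback–Leibler divergence $\epsilon+\mathrm e^{-\epsilon}-1\le\epsilon^2/2$. The same bound holds for the Gaussian noise. The two noisy vectors therefore have divergence $\mathrm{KL}\le2w\epsilon^2\le2$. By the Bretagnolle–Huber inequality [22], the errors of any test sum to at least $\frac12\mathrm e^{-\mathrm{KL}}$. Lemma 4 gives error $\Omega(rw/k)$, as claimed. □

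## VII. Sharp Threshold for Private Nodes

When $V$ is private, the mechanism must also discover which substrings occur. This is possible because an occurrence of a $j$-mer, away from the ends of $S$, lies in $k-j+1$ edges. We first show that $k$ must be at least about $\ln(1/\delta)/\epsilon$.

**Theorem 4.** *For $\epsilon\le1/4$, $R_{\rm priv}\ge2-2N\big(0.83^k+2k\delta\,\mathrm e^{\epsilon k}\big)$.*

*Proof.* Let $S$ be uniformly random, fix $i\in[0,N-1]$, and let $e=S[i..i+k-1]$. For $\ell\in[0,k]$, obtain $M_\ell$ from $M$ by deleting the occurrences that meet positions $i,\ldots,i+\ell-1$. Let $\pi_\ell$ be the normalized output on $M_\ell$. Let $A_\ell$ be the set of $k$-mers that agree with $e$ outside its first $\ell$ letters. Put $q_\ell=\mathbb E\,\pi_\ell(A_\ell)$, so that $q_k=1$.

The letter $S[i+\ell]$ is independent of $(\pi_{\ell+1},A_{\ell+1})$. Hence $\mathbb E\,\pi_{\ell+1}(A_\ell)=q_{\ell+1}/\sigma$. For $\ell\ge1$, the inputs $M_\ell$ and $M_{\ell+1}$ differ in at most one edge. Thus $q_\ell\le(\mathrm e^\epsilon/\sigma)q_{\ell+1}+\delta$, and so $q_1\le(\mathrm e^\epsilon/\sigma)^{k-1}+k\delta$.

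The inputs $M_0$ and $M_1$ differ in at most $k$ edges. By (1),
$$q_0\le \mathrm e^{\epsilon k}(q_1/\sigma+k\delta)\le(\mathrm e^{2\epsilon}/\sigma)^k+2k\delta\,\mathrm e^{\epsilon k},$$
where $\mathrm e^{2\epsilon}/\sigma<0.83$. Summing over $i$ bounds the expected mass that $\pi_0$ puts on true edges. The loss is at least twice the remaining mass. □

**The Sample-and-Tile (ST) Mechanism.** Fix $0<\eta\le1/10$ with $\eta k\ge4$, and put
$$h=\lfloor\eta k/2\rfloor,\quad j=2h,\quad\tau=(1-3\eta)k,\quad c=\frac{\eta^2\epsilon k}{4\ln N},\quad\lambda=\frac{\eta c}{144}.$$
Note that $\eta k/2\le j\le\eta k$.

*Stage 1.* Mark each $j$-mer $u$ independently with probability $\min\{1,\lambda/\mathrm{per}(u)\}$. Call an edge *light* if it contains at most $c$ distinct marked $j$-mers. For marked $u$, let $n(u)$ be the number of light input edges that contain $u$, counted with multiplicity. Sample a set $U\subseteq\{u\text{ marked}:n(u)\ge1\}$ with probability proportional to
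$$W(U)=\exp\Big(-(1-2\eta)\epsilon\max_{u\in U}(\tau-n(u))^+\Big)\prod_{u\in U}N^{4(n(u)-(1-2\eta)k)/(\eta k)},$$
where $x^+=\max\{x,0\}$ and $W(\emptyset)=1$. The length-$h$ substrings of members of $U$ are called *tiles*. There are at most $Nk\le N^2$ eligible $j$-mers, and at most $N^2$ tiles.

*Stage 2.* Let $\#\notin\Sigma$. Consider all concatenations of $\lfloor(N+k-1)/h\rfloor$ blocks, each a tile or $\#^h$. Each defines the multiset of its $k$-mers that avoid $\#$. Select one of these multisets by the exponential mechanism with parameter $\eta\epsilon$.

Sampling by content, with special treatment of periodic substrings, follows the idea of synchronizing sets [16]. Stage 1 is a form of private set union [11]. The maximum in $W$ acts as a single test in the style of propose-test-release [6], and it is what preserves the constant in the threshold.

**Lemma 5.** *If $(1-5\eta)\epsilon k\ge\ln(1/\delta)$, then Stage 1 is $((1-\eta)\epsilon,\delta)$-DP. It can be run in expected polynomial time.*

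*Proof.* The marks are independent of the input, so fix them. Let $M'$ be $M$ plus one edge, and use primes for quantities defined from $M'$. Let $K,K'$ be the total weights.

At most $c$ of the counts $n(u)$ change, each increasing by one. Hence every set $U$ that is possible under $M$ satisfies
$$W(U)\le W'(U)\le \mathrm e^{(1-2\eta)\epsilon}N^{4c/(\eta k)}W(U)=\mathrm e^{(1-\eta)\epsilon}W(U).\tag{4}$$

Call $u$ *weak* if its count is below $\tau$. Its factor in the product is then at most $N^{-4}$. A set that is possible only under $M'$ contains some $u$ with $n'(u)=1<\tau$. Split such a set into its nonempty weak part and the rest, and sum over both parts. These sets have total weight at most
$$K'\big((1+N^{-4})^{N^2}-1\big)\mathrm e^{-(1-2\eta)\epsilon(\tau-1)}\le K'\mathrm e^{-(1-5\eta)\epsilon k}\le\delta K'.$$
Together with (4), this gives $K\le K'$ and $(1-\delta)K'\le \mathrm e^{(1-\eta)\epsilon}K$. For every event $O$, therefore,
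$$\Pr\nolimits'[O]\le \mathrm e^{(1-\eta)\epsilon}\Pr[O]+\delta,\qquad(1-\delta)\Pr[O]\le \mathrm e^{(1-\eta)\epsilon}\Pr\nolimits'[O].$$
These imply both DP inequalities.

Marks need only be drawn for $j$-mers of input edges. To sample $U$, include each eligible $u$ independently, with odds equal to its factor in the product. Accept with probability equal to the exponential factor, and otherwise repeat. With probability at least $1-N^{-2}$, no weak $j$-mer is drawn and the trial is accepted. □

For a string $T$, let $\phi(T)$ be the sum of $1/\mathrm{per}(u)$ over the distinct $j$-mers $u$ of $T$.

**Lemma 6.** *If $|T|=3h$, then $\phi(T)\ge1/2$. If $|T|\ge j$, then $\phi(T)\le6|T|/j$.*

*Proof.* Let $|T|=3h$. If its $h+1$ $j$-mers are distinct, each contributes at least $1/j$. Otherwise take two equal ones at minimum distance $d\le h$. The substring spanning both has period $d$. Its first $d$ $j$-mers are distinct, and each contributes at least $1/d$.

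For the second claim, split the starting positions into at most $2|T|/j$ groups of at most $h$ consecutive positions. In a group, the $j$-mers with $\mathrm{per}(u)>j/4$ contribute at most $2$. All occurrences in the group contain a common fragment $F$ of length $h+1$. Let $q=\mathrm{per}(F)$. If $\mathrm{per}(u)\le j/4$, then $q$ divides $\mathrm{per}(u)$ by the theorem of Fine and Wilf. So $u$ is a substring of the two-sided $q$-periodic extension of $F$. There are at most $q$ such $j$-mers, each contributing at most $1/q$. Each group thus contributes at most $3$. □

Call an occurrence of an $h$-mer *interior* if $S$ has at least $k$ letters on each side of it.

**Lemma 7.** *An interior occurrence spells a tile with probability at least $1-2\mathrm e^{-\lambda/2}-N^{-4}$.*

*Proof.* The $j$-mer occurrences that contain it span $3h$ letters. By Lemma 6, the probability that none is marked is at most $\mathrm e^{-\lambda/2}$.

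The $k$-mer occurrences that contain it span fewer than $2k$ letters. The number of distinct marked $j$-mers in this span is a sum of independent indicators. By Lemma 6, its mean is at most $12k\lambda/j\le c/6$. By the Chernoff bound, it exceeds $c$ with probability at most $(\mathrm e/6)^c\le \mathrm e^{-\lambda/2}$.

Outside these two events, some marked $u$ contains the occurrence and has $n(u)\ge k-j+1\ge(1-\eta)k$. Adding $u$ to a set multiplies its weight by at least $N^4$. So $u\notin U$ with probability at most $N^{-4}$. □

**Theorem 5.** *If $0<\eta\le1/10$ and $(1-5\eta)\epsilon k\ge\ln(1/\delta)$, then $R_{\rm priv}=O(\ln N/(\eta^4\epsilon k))$.*

*Proof.* The bound is trivial if $\eta k<4$. Otherwise we use ST, which is $(\epsilon,\delta)$-DP by Lemma 5 and composition.

Cut $S$ into $b=\lfloor|S|/h\rfloor=O(N/(\eta k))$ blocks of length $h$, and discard the remainder. Replace every block that is not a tile by $\#^h$. This gives a candidate of Stage 2 whose multiset is contained in $M$. At most $4k$ edges meet the remainder or a block that is not interior. Each replaced interior block loses at most $2k$ edges. By Lemma 7 and (2),
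$$\mathbb E\|X-M\|_1\le4k+2kb\big(2\mathrm e^{-\lambda/2}+N^{-4}\big)+\frac2{\eta\epsilon}\big(b\ln(N^2+1)+1\big).$$
We have $k\le N/k$ and $\mathrm e^{-\lambda/2}\le2/\lambda=O(\ln N/(\eta^3\epsilon k))$. The right side is therefore $O(N\ln N/(\eta^4\epsilon k))$, and (3) completes the proof. □

**Corollary 1.** *Fix $\gamma\in(0,1)$. Let $N\to\infty$ with $\epsilon\le1/4$ and $\epsilon k/\ln N\to\infty$.*

*(I) If $k\le(1-\gamma)\ln(1/\delta)/\epsilon$, then $R_{\rm priv}\to2$.*

*(II) If $k\ge(1+\gamma)\ln(1/\delta)/\epsilon$, then $R_{\rm priv}=O(\ln N/(\epsilon k))\to0$, with a constant depending on $\gamma$. This order is optimal when $\delta\le\min\{\epsilon,0.01\}$.*

*Proof.* In (I), $\delta\,\mathrm e^{\epsilon k}\le \mathrm e^{-\gamma\epsilon k}=N^{-\omega(1)}$ and $0.83^k=N^{-\omega(1)}$, so Theorem 4 applies. For (II), use Theorem 5 with $\eta=\gamma/10$, and Theorem 2. □

Above the threshold, keeping the nodes private thus costs only a constant factor. For somewhat larger $k$, the tiles reveal the string itself.

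**Corollary 2.** *Let $0<\eta\le1/10$, $(1-5\eta)\epsilon k\ge\ln(1/\delta)$, and $\eta^3\epsilon k\ge3456\ln^2N$. There is an $(\epsilon,\delta)$-DP mechanism with private nodes, running in expected polynomial time, with the following property. If no substring of length $\lfloor\eta k/2\rfloor-1$ occurs twice in $S$, then with probability at least $1-1/N$ it outputs $S$ with at most $k$ letters removed from each end.*

*Proof.* Run Stage 1. Since $\lambda\ge6\ln N$, Lemma 7 and a union bound show that all interior occurrences spell tiles with probability at least $1-1/N$.

Every tile occurs in $S$, and no $(h-1)$-mer repeats. Viewed as edges of order $h$, the tiles therefore form disjoint paths that spell substrings of $S$. One path contains all $N-k-h>k$ interior occurrences, and every other path has at most $k$ edges. Output the string spelled by the longest path, or the empty string if the tiles do not form disjoint paths. This is post-processing, so privacy follows from Lemma 5. □

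A uniformly random string has a repeated $(h-1)$-mer with probability at most $|S|^2\sigma^{-(h-1)}$, which is $o(1)$ under these assumptions. In this range, edge-level DP therefore permits the publication of almost every string, up to its ends.

## References

[1] H. Chen, C. Dong, L. Fan, G. Loukides, S. P. Pissis, and L. Stougie. Differentially private string sanitization for frequency-based mining tasks. In *ICDM*, 2021.

[2] M. Aumüller, C. J. Lebeda, and R. Pagh. Differentially private sparse vectors with low error, optimal space, and fast access. In *CCS*, 2021.

[3] G. Bernardini, P. Bille, I. L. Gørtz, and T. A. Steiner. Differentially private substring and document counting. In *PODS*, 2025. arXiv:2412.13813.

[4] R. Chikhi, A. Limasset, and P. Medvedev. Compacting de Bruijn graphs from sequencing data quickly and in low memory. *Bioinformatics*, 32(12), 2016.

[5] G. Cormode, C. Procopiuc, D. Srivastava, and T. T. L. Tran. Differentially private summaries for sparse data. In *ICDT*, 2012.

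[6] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[7] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

[8] H. Fichtenberger, M. Henzinger, and J. Upadhyay. Constant matters: Fine-grained complexity of differentially private continual observation. arXiv:2202.11205, 2022.

[9] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.*, 16, 1965.

[10] H. Fredricksen. A survey of full length nonlinear shift register cycle algorithms. *SIAM Review*, 24(2), 1982.

[11] S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi, and S. Yekhanin. Differentially private set union. In *ICML*, 2020.

[12] P. Guo, R. Holland, and H. Wu. Fast and optimal differentially private frequent-substring mining. arXiv:2603.09166, 2026.

[13] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 3(1), 2010.

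[14] J. Kärkkäinen, G. Manzini, and S. J. Puglisi. Permuted longest-common-prefix array. In *CPM*, 2009.

[15] J. Kärkkäinen and P. Sanders. Simple linear work suffix array construction. In *ICALP*, 2003.

[16] D. Kempa and T. Kociumaka. String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure. In *STOC*, 2019.

[17] H. M. Kiah, G. J. Puleo, and O. Milenkovic. Codes for DNA sequence profiles. *IEEE Trans. Inf. Theory*, 62(6), 2016.

[18] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, 2011.

[19] A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. In *WWW*, 2009.

[20] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[21] T. A. Steiner. Differentially private approximate pattern matching. In *ITCS*, 2024.

[22] A. B. Tsybakov. *Introduction to Nonparametric Estimation*, Chapter 2. Springer, 2009.

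[23] J. Xu, Z. Zhang, X. Xiao, Y. Yang, and G. Yu. Differentially private histogram publication. In *ICDE*, 2012.
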